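\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\ddt}{\tfrac{d}{dt}}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of global exponential convergence for two rigid body bias observers under bounded angular velocity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gyroscopes and accelerometers carry biases, which can be estimated when the pose of the body is also measured.
Shanbhag and Chang proved that two observers do this with global exponential convergence, for constant biases, noise-free measurements and bounded angular velocity.
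We give a short elementary proof of both theorems.
For the constant gain observer, the main step is to expand two squares whose cross terms are total derivatives.
No Lyapunov matrix has to be guessed or inverted.
The argument needs only positive gains satisfying two scalar inequalities, which follow from the original matrix inequalities.
The theorem on the Riccati observer is then deduced by comparison, without observability theory.
\end{abstract}

\section{Introduction}
Feedback control of an aerial vehicle needs its attitude, position and velocity.
A camera can supply the first two, while an inertial unit supplies biased readings of the angular velocity and the linear acceleration.
An observer has to recover the velocity and both biases from these signals.

The topology of $\SO$ rules out global asymptotic stability for continuous dynamics on that group \cite{BB}.
The authors in \cite{WT} avoid this obstruction with hybrid observers.
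The authors in \cite{CL} estimate the attitude and gyro bias continuously, by letting the attitude estimate range over all $3 \times 3$ matrices.
Shanbhag and Chang \cite{SC} use the same ambient space to estimate the position, velocity and accelerometer bias as well.
For bounded angular velocity, they prove global exponential convergence of a constant gain observer whose gains satisfy two matrix inequalities, and of a variable gain observer.

The proof in \cite{SC} is the only one that we know for this pair of results.
It treats the attitude error by two applications of Barbalat's lemma, followed by a theorem passing from asymptotic to exponential stability.
It treats the translational error with the inverse of a specially chosen time-varying $9 \times 9$ matrix, a block matrix identity and Kronecker product factorizations.
A separate lemma shows that the matrix inequalities are feasible.
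The variable gain case rests on two quoted results about uniform complete observability and the Riccati equation.

Our starting point is that, in the ground frame, the position error obeys a third order equation with constant coefficients.
The rotation enters only through a forcing term perpendicular to the accelerometer bias error.
Because of this orthogonality, the squared norms of the forcing term and of the bias error are both sums of squares, up to total derivatives.
Comparing the two sums proves convergence.
It also yields a weaker gain condition, whose feasibility is evident.

This comparison is our contribution, and the devices around it are known.
Computing modulo total derivatives belongs to the calculus of quadratic differential forms \cite{QDF}, which has its roots in Brockett's path integrals.
Separating even and odd derivatives is familiar from Routh--Hurwitz theory \cite{Bar}.
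Inferring positivity of a Lyapunov function from one stable member of a family of systems is customary in absolute stability theory \cite{NT}.
For the attitude error we use the cross term that the authors in \cite{CL} use for a closely related observer.
For the variable gain observer we keep the Lyapunov function of \cite{SC}, and bound the Riccati solution by the classical comparison with a stabilizing gain; see \cite[Lemma 1]{TSRH} for the general principle.
All of these steps are carried out in full below.

\section{Preliminaries}
For vectors and matrices we use $\ip{X}{X'} = \tr(X^T X')$ and $\|X\|^2 = \ip{X}{X}$.
For $u \in \R^3$, the skew symmetric matrix of $y \mapsto u \times y$ is written $u_\times$, and $(u_\times)_\vee = u$.
The map $\pi(X) = (X - X^T)/2$ projects orthogonally onto the skew symmetric matrices.
Inequalities between symmetric matrices refer to their quadratic forms.

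The attitude $R \in \SO$, position $p$ and velocity $v$ of the body obey
\begin{align}\label{sys}
\dot R = R \Omega_\times, \qquad \dot p = v, \qquad \dot v = g + R a,
\end{align}
where $g$ is gravity.
The measured signals are $R$, $p$, $\Omega_m = \Omega + b_\Omega$ and $a_m = a + b_a$, where $b_\Omega$ and $b_a$ are unknown constants.
We never differentiate $\Omega$ or $a$; if they are discontinuous, differential relations are understood almost everywhere.

\begin{assum}\label{ass}
There is a number $c \geq 0$ with $\|\Omega(t)\| \leq c$ for all $t \geq 0$.
\end{assum}

Estimates carry a bar, and the errors are
\begin{align*}
E_R = R - \bar R, \quad e_\Omega = b_\Omega - \bar b_\Omega, \quad e_p = p - \bar p, \quad e_v = v - \bar v, \quad e_a = b_a - \bar b_a.
\end{align*}
We say that a signal $\eta$ \emph{decays exponentially} if
\begin{align*}
\|\eta(t)\| \leq M \exp(-\lambda (t - s)) \|\eta(s)\|, \qquad t \geq s \geq 0,
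\end{align*}
with $M, \lambda > 0$ independent of the initial estimate.
An observer is \emph{globally exponentially convergent} if $(E_R, e_\Omega, e_p, e_v, e_a)$ decays exponentially for all initial estimates in $\R^{3 \times 3} \times (\R^3)^4$.

Only two facts about stability are needed.
First, suppose that $W$ lies between two positive constant multiples of $\|\eta\|^2$ and that $\dot W \leq -\varepsilon \|\eta\|^2$ with $\varepsilon > 0$.
Then $\dot W \leq -2\lambda W$ for some $\lambda > 0$, so $\eta$ decays exponentially.
Second, we use the Routh--Hurwitz test for a cubic \cite{Bar}: for $k_3, k_4, k_5 > 0$, all roots of $s^3 + k_3 s^2 + k_4 s + k_5$ have negative real part if and only if $k_3 k_4 > k_5$.

\section{Convergence of the observers}
Both observers below are those of \cite{SC}, unchanged.
Theorems \ref{thm_const} and \ref{thm_var} contain Theorems 1 and 2 of that paper, respectively.

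\subsection{Constant Gain Observer}
The first observer is
\begin{subequations}\label{obs_const}
\begin{align}
\dot{\bar R} &= R (\Omega_m - \bar b_\Omega)_\times + k_1 (R - \bar R), \label{obs_R}\\
\dot{\bar b}_\Omega &= k_2 \pi(R^T \bar R)_\vee, \label{obs_b}\\
\dot{\bar p} &= \bar v + k_3 (p - \bar p),\\
\dot{\bar v} &= g + R (a_m - \bar b_a) + k_4 (p - \bar p),\\
\dot{\bar b}_a &= -k_5 R^T (p - \bar p).
\end{align}
\end{subequations}
Our condition on the translational gains is
\begin{align}\label{gain}
k_3, k_4, k_5 > 0, \qquad c < k_3, \qquad \frac{k_5}{k_3 k_4} + \frac{c}{\sqrt{k_4}} < 1.
\end{align}
It can always be met: take $k_3 > c$, $k_4 > c^2$ and $k_5 > 0$ small.
The hypothesis in \cite{SC} is instead that, with $c = \sup_t \|\Omega(t)\|$, the matrices
\begin{align*}
Y &= \begin{bmatrix}
2 k_3^2 - 2 k_4 - k_5^2 & k_3 k_4 - k_3 k_5^2 & -k_3 k_5\\
k_3 k_4 - k_3 k_5^2 & 2 k_4^2 - 2 k_3 k_5 - k_3^2 k_5^2 & -k_4 k_5\\
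-k_3 k_5 & -k_4 k_5 & 2 k_5^2 - c^2
\end{bmatrix},\\
Z &= \begin{bmatrix}
k_3 & k_4 & -k_5\\
k_4 & k_3 k_4 - k_5 & -k_3 k_5\\
-k_5 & -k_3 k_5 & k_4 k_5
\end{bmatrix}
\end{align*}
are positive definite.
We need these matrices only to check that no gains are lost.

\begin{lemma}\label{lem}
If $Y > 0$ and $Z > 0$, then \eqref{gain} holds.
\end{lemma}
\begin{proof}
The principal minors $k_3$, $k_3 k_4 - k_5$ and $k_5 (k_3 k_4 - k_5)$ of $Z$ are positive, so $k_3, k_4, k_5 > 0$.
The first diagonal entry of $Y$ gives $\sqrt{k_4} < k_3$.
For $z = (0, k_5, k_4)$,
\begin{align}\label{test}
0 < z^T Y z = 2 k_5^2 (k_4^2 - k_3 k_5 - c k_3 k_4) - (k_3 k_5^2 - c k_4)^2.
\end{align}
Hence
\begin{align*}
1 > \frac{k_3 k_5}{k_4^2} + \frac{c k_3}{k_4} > \frac{k_5}{k_3 k_4} + \frac{c}{\sqrt{k_4}},
\end{align*}
and in particular $c < \sqrt{k_4} < k_3$.
\end{proof}

\begin{theorem}\label{thm_const}
Let Assumption \ref{ass} hold and let $k_1, k_2 > 0$.
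If \eqref{gain} holds, and in particular if $Y > 0$ and $Z > 0$, then observer \eqref{obs_const} is globally exponentially convergent.
\end{theorem}

\begin{proof}
Subtracting \eqref{obs_const} from \eqref{sys} gives two uncoupled systems,
\begin{gather}
\dot e_p = e_v - k_3 e_p, \qquad \dot e_v = -R e_a - k_4 e_p, \qquad \dot e_a = k_5 R^T e_p, \label{err_tr}\\
\dot E_R = -R (e_\Omega)_\times - k_1 E_R, \qquad \dot e_\Omega = k_2 \pi(R^T E_R)_\vee. \label{err_att}
\end{gather}

\emph{Translation.}
Put $e = e_p$, $w = -R e_a$ and $\delta = (R \Omega) \times w$.
Then \eqref{err_tr} gives
\begin{align}\label{third}
\ddot e + k_3 \dot e + k_4 e = w, \qquad \dot w + k_5 e = \delta, \qquad \ip{\delta}{w} = 0, \qquad \|\delta\| \leq c \|w\|.
\end{align}
With $r = \ddot e + k_4 e$ and $\mu = k_3 k_4 - k_5$, the first two equations read
\begin{align}\label{split}
w = r + k_3 \dot e, \qquad \delta = \dot r + k_3 r - \mu e.
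\end{align}
The vector $\xi = (e, \dot e, r)$ is obtained from $(e_p, e_v, w)$ by a constant invertible linear map, and $\|w\| = \|e_a\|$.
It therefore suffices to show that $\xi$ decays exponentially.

Write $f \equiv h$ if $f - h$ is the time derivative of a quadratic form in $\xi$ whose coefficients depend only on the gains and $c$.
Squaring the two expressions in \eqref{split} produces four cross terms.
Each is $\equiv 0$, because
\begin{align*}
2 \ip{r}{\dot r} &= \ddt \|r\|^2, &
2 \ip{\dot e}{r} &= \ddt \big( \|\dot e\|^2 + k_4 \|e\|^2 \big),\\
\ip{e}{\dot r} &= \ddt \ip{e}{r} - \ip{\dot e}{r}, &
2 \ip{e}{r} &= -\ddt \big( \|w\|^2 / k_5 + k_3 \|e\|^2 \big).
\end{align*}
The last identity uses $\ip{w}{\dot w} = -k_5 \ip{w}{e}$, which is the orthogonality in \eqref{third}.
Moreover, $\ddt \ip{e}{\dot e} = \|\dot e\|^2 - k_4 \|e\|^2 + \ip{e}{r}$ shows that $\|\dot e\|^2 \equiv k_4 \|e\|^2$.
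Thus
\begin{align*}
\|w\|^2 \equiv \|r\|^2 + k_3^2 k_4 \|e\|^2, \qquad
\|\delta\|^2 \equiv \|\dot r\|^2 + k_3^2 \|r\|^2 + \mu^2 \|e\|^2,
\end{align*}
and so
\begin{align*}
\|\delta\|^2 - c^2 \|w\|^2 \equiv \|\dot r\|^2 + (k_3^2 - c^2) \|r\|^2 + \frac{\mu^2 - c^2 k_3^2 k_4}{1 + k_4} \big( \|e\|^2 + \|\dot e\|^2 \big).
\end{align*}
The left side is at most $0$.
The right side is at least $\varepsilon \|\xi\|^2$ for some $\varepsilon > 0$, since \eqref{gain} says that $k_3 > c$ and $\mu > c k_3 \sqrt{k_4}$.
By the definition of $\equiv$, there is a quadratic form $V_1$ with
\begin{align}\label{diss}
\ddt V_1(\xi) \leq -\varepsilon \|\xi\|^2.
\end{align}

The same $V_1$ and $\varepsilon$ serve for every motion with $\|\Omega\| \leq c$, including $\Omega = 0$.
For that motion $\dddot{e} + k_3 \ddot e + k_4 \dot e + k_5 e = 0$, so $\xi(t) \to 0$ by the Routh--Hurwitz test, as $\mu > 0$.
Integrating \eqref{diss} gives $V_1(\xi(0)) \geq \varepsilon \int_0^\infty \|\xi\|^2 \, dt > 0$ for every $\xi(0) \neq 0$.
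Hence $V_1$ is positive definite, and \eqref{diss} gives exponential decay of $\xi$ for every motion with $\|\Omega\| \leq c$.

\emph{Attitude.}
Put $E = E_R$ and $B = R (e_\Omega)_\times$, so that $\|B\|^2 = 2 \|e_\Omega\|^2$.
By \eqref{err_att},
\begin{align*}
\dot E = -B - k_1 E, \qquad \dot B = (R \Omega)_\times B + k_2 R \, \pi(R^T E).
\end{align*}
Thus $\|\dot B\| \leq c \|B\| + k_2 \|E\|$.
Also $\ip{B}{\dot B} = k_2 \ip{B}{E}$, since $(R\Omega)_\times$ and $R^T B$ are skew symmetric.
It follows that
\begin{align*}
\ddt \big( k_2 \|E\|^2 + \|B\|^2 \big) &= -2 k_1 k_2 \|E\|^2,\\
\ddt \ip{E}{B} &\leq -\|B\|^2 + (k_1 + c) \|E\| \|B\| + k_2 \|E\|^2.
\end{align*}
For a large constant $N$, the form $V_2 = N (k_2 \|E\|^2 + \|B\|^2) + \ip{E}{B}$ is therefore positive definite and satisfies $\dot V_2 \leq -\frac12 (\|E\|^2 + \|B\|^2)$.
So $(E_R, e_\Omega)$ decays exponentially as well.
\end{proof}

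Choosing gains by \eqref{gain} requires the value of $c$.
For the next observer, $c$ appears only in the proof.

\subsection{Variable Gain Observer}
Let $Q \in \R^{3 \times 3}$ and $V \in \R^{9 \times 9}$ be constant symmetric positive definite matrices.
Consider the Riccati equation
\begin{align}\label{cre}
\dot P = A P + P A^T - P C^T Q C P + V, \qquad P(0) = I_9,
\end{align}
where
\begin{align*}
A(t) = \begin{bmatrix} 0 & I_3 & 0\\ 0 & 0 & -R(t)\\ 0 & 0 & 0 \end{bmatrix}, \qquad
C = \begin{bmatrix} I_3 & 0 & 0 \end{bmatrix}.
\end{align*}
Let $K_3, K_4, K_5$ be the $3 \times 3$ blocks of $K = P C^T Q$, from top to bottom.
The second observer consists of \eqref{obs_R}, \eqref{obs_b} and
\begin{align}\label{obs_var}
\dot{\bar p} = \bar v + K_3 (p - \bar p), \qquad
\dot{\bar v} = g + R (a_m - \bar b_a) + K_4 (p - \bar p), \qquad
\dot{\bar b}_a = K_5 (p - \bar p).
\end{align}

\begin{theorem}\label{thm_var}
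Let Assumption \ref{ass} hold, let $k_1, k_2 > 0$, and let $Q, V > 0$ be constant.
Then the solution of \eqref{cre} exists for all $t \geq 0$, and the observer \eqref{obs_R}, \eqref{obs_b}, \eqref{obs_var} is globally exponentially convergent.
\end{theorem}

\begin{proof}
The attitude errors still obey \eqref{err_att}, which has been treated.
The remaining errors $x = (e_p, e_v, e_a)$ obey $\dot x = (A - K C) x$.
We first bound $P$ on the maximal interval $[0, T)$ on which it exists and is positive definite.

Take any gains satisfying \eqref{gain}, and let $L$ be the block column with blocks $k_3 I_3$, $k_4 I_3$, $-k_5 R^T$.
Then $F = A - L C$ is the matrix of system \eqref{err_tr}.
By Theorem \ref{thm_const}, its transition matrix satisfies $\|\Phi(t, s)\| \leq M \exp(-\lambda (t - s))$ for $t \geq s \geq 0$ and some $M, \lambda > 0$.
Completing the square in \eqref{cre} gives
\begin{align*}
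\dot P = F P + P F^T + V + L Q^{-1} L^T - (K - L) Q^{-1} (K - L)^T.
\end{align*}
Since the last term is negative semidefinite and $L$ is bounded, variation of constants gives a constant $q$ with
\begin{align*}
P(t) \leq \Phi(t, 0) \Phi(t, 0)^T + \int_0^t \Phi(t, s) \big( V + L(s) Q^{-1} L(s)^T \big) \Phi(t, s)^T \, ds \leq q I_9.
\end{align*}
Next, $S = P^{-1}$ satisfies $\dot S = -S A - A^T S + C^T Q C - S V S$.
The operator norm of $A$ is $1$ and $\tr(S^2) \geq (\tr S)^2 / 9$, so
\begin{align*}
\ddt \tr S \leq 2 \tr S + \tr Q - \tfrac19 \lambda_{\min}(V) (\tr S)^2.
\end{align*}
The right side is negative for large $\tr S$, so $S$ is bounded too.
Thus $P$ stays in a compact set of positive definite matrices, and $T = \infty$.

Finally, $V_3 = x^T S x$ lies between two positive constant multiples of $\|x\|^2$, and
\begin{align*}
\dot V_3 = -x^T (C^T Q C + S V S) x \leq -\lambda_{\min}(V) q^{-2} \|x\|^2.
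\end{align*}
Hence $x$ decays exponentially.
\end{proof}

\section{Examples}
The two examples below show the reach of condition \eqref{gain} and are not used in the proofs.

The simulations in \cite{SC} take $(k_3, k_4, k_5) = (3.4, 5.5, 1.3)$.
For these gains, \eqref{test} shows that $Y > 0$ forces $c < k_4 / k_3 - k_5 / k_4 < 1.39$.
Condition \eqref{gain} holds for all $c \leq 2.18$, so it is strictly weaker than the matrix inequalities.

Next, take any positive gains that violate the last inequality in \eqref{gain}, so that $\mu = k_3 k_4 - k_5 \leq c k_3 \sqrt{k_4}$.
If $\mu \leq 0$, convergence already fails for $\Omega = 0$, by the Routh--Hurwitz test.
If $\mu > 0$, let the body spin about a fixed axis at the rate $\omega = \mu / (k_3 \sqrt{k_4}) \leq c$.
Identify the plane normal to that axis with $\mathbb{C}$, so that $\delta = i \omega w$ for $w$ in this plane.
For $e(t) = \exp(i \sqrt{k_4} \, t)$ we have $r = 0$, $w = i k_3 \sqrt{k_4} \, e$ and $\delta = -\mu e$.
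This solves \eqref{split} and does not decay.

If $k_4 \leq k_3^2$, the last inequality in \eqref{gain} implies $c < k_3$.
Among positive gains with $k_4 \leq k_3^2$, condition \eqref{gain} is therefore necessary and sufficient for observer \eqref{obs_const} to be globally exponentially convergent along every motion with $\|\Omega\| \leq c$.

\section{Conclusion}
We have proved both convergence theorems of \cite{SC} from the product rule, elementary differential inequalities and the Routh--Hurwitz test for a cubic.
The constant gain theorem holds under the weaker scalar condition \eqref{gain}, and it supplies the upper Riccati bound needed for the variable gain theorem.
We have not determined the exact range of admissible $c$ for all gains with $k_4 > k_3^2$, which is a possible topic for further work.

\begin{thebibliography}{9}

\bibitem{Bar}
Yu.~S. Barkovsky.
\newblock Lectures on the Routh--Hurwitz problem.
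\newblock arXiv:0802.1805, 2008.

\bibitem{BB}
S.~P. Bhat and D.~S. Bernstein.
\newblock A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon.
\newblock {\em Systems \& Control Letters}, 39(1):63--70, 2000.

\bibitem{CL}
D.~E. Chang and T.~Lee.
\newblock A global, continuous, and exponentially convergent observer for gyro bias and attitude of a rigid body.
\newblock arXiv:1805.04863, 2018.

\bibitem{NT}
K.~S. Narendra and J.~H. Taylor.
\newblock {\em Frequency Domain Criteria for Absolute Stability}.
\newblock Academic Press, 1973.

\bibitem{SC}
S.~Shanbhag and D.~E. Chang.
\newblock Angular velocity and linear acceleration measurement bias estimators for the rigid body system with global exponential convergence.
\newblock arXiv:2401.11191, 2024.

\bibitem{TSRH}
M.~Tranninger, R.~Seeber, J.~G. Rueda-Escobedo, and M.~Horn.
\newblock Strong detectability and observers for linear time varying systems.
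\newblock arXiv:2103.12432, 2021.

\bibitem{WT}
M.~Wang and A.~Tayebi.
\newblock Hybrid nonlinear observers for inertial navigation using landmark measurements.
\newblock arXiv:1906.04689, 2019.

\bibitem{QDF}
J.~C. Willems and H.~L. Trentelman.
\newblock On quadratic differential forms.
\newblock {\em SIAM Journal on Control and Optimization}, 36(5):1703--1749, 1998.

\end{thebibliography}

\end{document}
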